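\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Quasi-Convexity for the Smoothed Hamming Loss and Pseudo-Mode Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
	We give a short proof of the theorem of Gokcesu and Gokcesu that the cumulative smoothed Hamming loss of any samples in $[0,1]$ is quasi-convex at the scale $k=2.633$. We show that the derivative of every summand becomes increasing when it is multiplied by one fixed hyperbolic cosine, so the samples can be treated one at a time. The same computation yields strict quasi-convexity on the whole real line for all $0<k\leq 2\log(2+\sqrt{3})$, which is the best possible range.
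\end{abstract}

\section{Introduction}

In robust statistics and learning, bounded losses are attractive because they limit what a single outlier can contribute to the objective \cite{huber}. Their drawback is computational. A nonconstant bounded loss on the real line is never convex, and a sum of its translates may have many local minima, since quasi-convexity is not preserved by addition.

The work in \cite{source} defines a pseudo-mode statistic through the smoothed Hamming loss
\begin{align}
	L_H(x)=-\frac{1}{e^{kx}+e^{-kx}+2}.
\end{align}
Its main result \cite[Theorem 2]{source} is that, for samples normalized to $[0,1]$ and $k=2.633$, the cumulative loss is quasi-convex on bounded convex sets. After computing two derivatives, its proof has three stages:
\begin{enumerate}
	\item An exponential transform of the objective gives a second-order test for quasi-convexity.
	\item A probability distribution on the samples turns this test into a bound on a double sum.
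	\item A Hessian computation shows that the double sum is convex in the samples, after which it is maximized over the vertices of a cube.
\end{enumerate}

The problem also has a history in other fields. Since $-kL_H$ is a logistic density, the theorem asserts the unimodality of certain mixtures. Kemperman \cite{kemperman} characterizes the families of densities whose mixtures are all unimodal, and Do\v{s}l\'a \cite{dosla} gives explicit criteria for two logistic components. In economics, quasi-concavity of all positive combinations is characterized by conditions on pairs of summands \cite{quah,choi}. The closest work in method is that of Kolotilin, Corrao and Wolitzky \cite[Lemma 4]{kcw}. They show that a strict form of this property is equivalent to the existence of a common positive factor after which every summand's derivative has negative slope. To apply any of these general criteria, one must still verify a pairwise inequality or find the factor.

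Our contribution is to find such a factor in closed form, namely $\cosh(k(x-\frac12))$. With it, one use of the subtraction formula for $\cosh$ replaces all three stages above. We claim neither the general device of a common factor, nor the value of the threshold for $k$, which is implicit in the condition $e^k+e^{-k}<14$ of \cite{source}. Our proofs use none of the cited results.

Section~\ref{sec:quasi} contains the complete proof. Section~\ref{sec:cons} shows that the range of $k$ is sharp and records two consequences. Section~\ref{sec:conc} compares the argument with the earlier one.

\section{Quasi-Convexity of the Smoothed Hamming Loss}\label{sec:quasi}

\subsection{Preliminaries}

\begin{definition}\label{def:quasi}
	A function $L(\cdot)$ on an interval is quasi-convex if
	\begin{align*}
		L(t)\leq\max(L(x),L(y)) &&\text{whenever } x<t<y.
	\end{align*}
	It is strictly quasi-convex if this inequality is always strict.
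\end{definition}

\begin{definition}\label{def:C}
	Given $N\geq1$ samples $x_1,\ldots,x_N\in[0,1]$ and a scale $k>0$, the objective is
	\begin{align*}
		C(x)=\sum_{n=1}^{N}L_H(x-x_n)=-\frac12\sum_{n=1}^{N}\frac{1}{1+\cosh z_n},
	\end{align*}
	where $z_n=k(x-x_n)$. We also use the centered coordinates
	\begin{align*}
		u=k\left(x-\tfrac12\right), && u_n=k\left(x_n-\tfrac12\right)=u-z_n.
	\end{align*}
\end{definition}

\subsection{Hyperbolic Multiplier}

Only the sign of $C'(x)$ matters for quasi-convexity, so we are free to multiply it by a positive function.

\begin{lemma}\label{thm:G}
	The function $G(x)=C'(x)\cosh u$ satisfies
	\begin{align}
		G'(x)=\frac{k^2}{2}\sum_{n=1}^{N}\frac{2\cosh u-\cosh u_n}{(1+\cosh z_n)^2}.\label{eq:G}
	\end{align}
	\begin{proof}
		Differentiating twice, and using $\sinh^2z=(\cosh z-1)(\cosh z+1)$ the second time, gives
		\begin{align}
			C'(x)&=\frac{k}{2}\sum_{n=1}^{N}\frac{\sinh z_n}{(1+\cosh z_n)^2},\label{eq:C1}\\
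			C''(x)&=\frac{k^2}{2}\sum_{n=1}^{N}\frac{2-\cosh z_n}{(1+\cosh z_n)^2}.\label{eq:C2}
		\end{align}
		Thus, in $G'=C''\cosh u+kC'\sinh u$, the $n$th numerator is
		\begin{align*}
			2\cosh u-(\cosh u\cosh z_n-\sinh u\sinh z_n).
		\end{align*}
		The expression in parentheses is $\cosh(u-z_n)=\cosh u_n$.
	\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
	Let $\cosh(k/2)\leq2$, i.e.,
	\begin{align*}
		0<k\leq k_*=2\log(2+\sqrt3)=2.6339\ldots,
	\end{align*}
	which includes $k=2.633$. There is an $x^*\in[0,1]$ such that $C'(x)<0$ for $x<x^*$ and $C'(x)>0$ for $x>x^*$. In particular, $C(\cdot)$ is strictly quasi-convex on $\mathbb{R}$, and hence on every convex subset of $\mathbb{R}$.
	\begin{proof}
		Since $|u_n|\leq k/2$, for every $x\neq\frac12$ we have
		\begin{align*}
			\cosh u_n\leq 2<2\cosh u.
		\end{align*}
		By \eqref{eq:G}, $G'$ is positive except possibly at one point, so $G$ is strictly increasing. By \eqref{eq:C1}, $G(0)\leq0\leq G(1)$, so $G$ vanishes at some $x^*\in[0,1]$. It is negative before $x^*$ and positive after $x^*$, and $C'$ has the same sign as $G$.

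		Finally, let $x<t<y$. If $t\leq x^*$, then $C(t)<C(x)$. Otherwise, $C(t)<C(y)$.
	\end{proof}
\end{theorem}

\begin{remark}
	The multiplier can be found as follows. For a general factor $w(u)$, the $n$th numerator in \eqref{eq:G} becomes
	\begin{align*}
		2w-(w\cosh z_n-w'\sinh z_n).
	\end{align*}
	The expression in parentheses has derivative $(w-w'')\sinh z_n$ with respect to $u$, so it is constant when $w''=w$. Up to scaling, $\cosh u$ is the only even solution of this equation.
\end{remark}

\section{Sharpness and Optimization of the Quasi-Convex Loss}\label{sec:cons}

The proof of the main theorem is now complete. The following observations come from the same formulas.

\subsection{Sharpness of the Scale}

\begin{proposition}\label{thm:sharp}
	If $k>k_*$, the objective for the two samples $x_1=0$, $x_2=1$ is not quasi-convex on $[0,1]$.
	\begin{proof}
		At $x=\frac12$, we have $z_1=-z_2=k/2$ and $\cosh(k/2)>2$. Then \eqref{eq:C1} and \eqref{eq:C2} give $C'(\frac12)=0$ and $C''(\frac12)<0$. A strict interior local maximum violates Definition~\ref{def:quasi}.
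	\end{proof}
\end{proposition}

\subsection{Convex Reformulation and Derivative-Free Optimization}

\begin{corollary}\label{thm:convex}
	For $0<k\leq k_*$, the objective is a strictly convex function of the Gudermannian variable
	\begin{align*}
		\theta=\arctan(\sinh u)\in\left(-\tfrac{\pi}{2},\tfrac{\pi}{2}\right).
	\end{align*}
	\begin{proof}
		We have $d\theta/dx=k/\cosh u>0$. Therefore, $dC/d\theta=G(x)/k$, which is strictly increasing in $x$ and hence in $\theta$.
	\end{proof}
\end{corollary}

\begin{remark}
	The analysis of the solver in \cite{source} allows for a slow case, in which the objective has flat regions. Theorem~\ref{thm:main} excludes this case. The pseudo-mode $x^*$ is unique, and ordinary ternary search on $[0,1]$ locates it to accuracy $\epsilon$ with $O(\log(\epsilon^{-1}))$ evaluations of $C(\cdot)$.
\end{remark}

\section{Discussions and Conclusion}\label{sec:conc}

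Our argument shares with \cite{source} only the derivative formulas \eqref{eq:C1} and \eqref{eq:C2}, which appear there as Lemma~8 and are recomputed above. It has no counterpart of Lemmas 5, 6, 9 and 10 of that work, or of the final maximization.

The earlier proof can itself be abbreviated. One may test the second derivative only at critical points, and recognize the bound on the double sum as the Kantorovich inequality
\begin{align*}
	\mathbb{E}[e^{kX}]\,\mathbb{E}[e^{-kX}]\leq\cosh^2(k/2), &&X\in[0,1].
\end{align*}
That version still needs the auxiliary distribution, an inequality that couples the samples, and a passage from the critical points to the global shape. Identity \eqref{eq:G} needs none of these, because it holds at every $x$ and each of its terms is nonnegative separately. For the same reason, our proof applies unchanged when the samples carry arbitrary positive weights.

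The multiplier also explains why the sum is quasi-convex. By Corollary~\ref{thm:convex} with $N=1$, all the losses $L_H(x-x_n)$ are convex in one coordinate that does not depend on the normalized samples, and convexity is preserved by addition. By Proposition~\ref{thm:sharp}, this accounts for every scale at which quasi-convexity holds for all datasets in $[0,1]$.

\end{document}
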